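\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}

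\begin{document}
\begin{center}
{\bf\Large Random Stepsizes Accelerate Leapfrog Langevin Sampling\\[3pt] of Smooth Strongly Log-Concave Targets}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kinetic Langevin dynamics is commonly simulated by alternating a leapfrog step with a partial refreshment of the velocity. We study this algorithm when the stepsize and the friction switch between regimes, independently of the state, with all stepsizes within a fixed ratio of each other. The target is strongly log-concave and log-smooth on $\R^d$, with condition number $\kappa$. We prove that i.i.d.\ uniform stepsizes give Kullback--Leibler error $\epsilon^2$ at all iterations from $\tilde{\mathcal O}(\kappa^{2/3}d^{1/3}\epsilon^{-2/3})$ on. No warm start, Metropolis correction or third derivative is needed. We also prove two lower bounds for guarantees of this kind. If the damping varies by at most a fixed factor, every deterministic stepsize sequence needs $\Omega(\kappa)$ iterations, already in dimension four. If the friction process is stationary, every random stepsize sequence needs $\kappa^{2/3-\delta}$ iterations for large $\kappa$, in a dimension that depends only on $\delta>0$. Thus, at constant damping, randomizing the stepsize lowers the optimal exponent of $\kappa$ from $1$ to exactly $2/3$.
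\end{abstract}

\section{Introduction}

Many tasks in Bayesian learning and statistical physics require samples from a distribution
\begin{equation}
\pi(x)\propto e^{-f(x)},\qquad x\in\R^d .
\end{equation}
In the standard benchmark, $f$ is $m$-strongly convex and $M$-smooth, and $\kappa=M/m$ is its condition number. The Langevin Monte Carlo algorithm then reaches $2$-Wasserstein error $\epsilon/\sqrt m$ in $\tilde{\mathcal O}(\kappa\sqrt d/\epsilon)$ iterations \cite{PW26}. A natural candidate for doing better is the \emph{kinetic Langevin dynamics}
\begin{equation}\label{eq:kld}
dX(t)=V(t)dt,\qquad dV(t)=-\gamma V(t)dt-\nabla f(X(t))dt+\sqrt{2\gamma}\,dB_t .
\end{equation}
With friction $\gamma$ of order $\sqrt m$, it relaxes in time of order $1/\sqrt m$ \cite{CLW23,Lu26}. Stable integrators take steps of order $1/\sqrt M$, so one might hope for $\sqrt\kappa$ iterations.

A widely used discretization of \eqref{eq:kld} is the OBABO scheme \cite{BP07}, which alternates a partial velocity refreshment with one leapfrog step. Bou-Rabee \cite{BR26a} proved that no fixed stepsize and friction accelerate it: from a cold start, the best dependence on $\kappa$ is linear, up to logarithms. The proof builds on the non-acceleration of the heavy-ball method \cite{GTD25}; see also \cite{Sha26}. Randomized integrators are listed in \cite{BR26a} as a possible way around the obstruction.

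Wang, Wang and Zhu \cite{WWZ25} proposed \emph{regime-switching} Langevin algorithms, in which the stepsize or the friction is driven by an independent Markov chain. They report gains in experiments, but they prove no separation between random and constant parameters.\footnote{Their kinetic algorithms use the exponential Euler scheme. The bias of order $\eta^2$ stated there for switching friction cannot hold: with one regime and $f(x)=x^2/2$, the stationary variance is $1+\eta/(2\gamma)+O(\eta^2)$. We use their framework, but none of their bounds.} Jittering the leapfrog stepsize is also an old heuristic in Hamiltonian Monte Carlo \cite{Nea11}. This leads to two questions. Can regime switching improve the order of the iteration complexity? If so, by how much?

We answer both questions for the leapfrog scheme, in Kullback--Leibler (KL) divergence. Throughout, the regimes are independent of the state and the stepsizes lie within a fixed ratio of each other. The iteration complexity is the time from which on the error stays small. Our results are the following.

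\begin{itemize}
\item With i.i.d.\ uniform stepsizes and constant damping, the iteration complexity for KL error $\epsilon^2$ is $\tilde{\mathcal O}(\kappa^{2/3}d^{1/3}\epsilon^{-2/3})$ (Theorem~\ref{thm:upper}, Corollary~\ref{cor:upper}). The initial distance enters only through a logarithm. The proof uses a renewal equation to construct a modified energy that is conserved \emph{in expectation} up to fourth order, although $f$ has only two derivatives. It combines this with a transport inequality for a single leapfrog step.
\item Randomness is needed for this gain. For $d\ge4$, every deterministic stepsize sequence, cyclic or not, has complexity $\Omega(\kappa)$, provided that the damping varies by at most a fixed factor (Theorem~\ref{thm:det}).
\item The exponent $2/3$ is optimal. For $d\ge64/\delta$ and large $\kappa$, every stepsize process, combined with any stationary friction process, has complexity at least $\kappa^{2/3-\delta}$. Without stationarity, the exponent in the contraction rate of Theorem~\ref{thm:upper} still cannot be improved (Theorem~\ref{thm:lower}). The proof shows that on a suitable rough potential, exact gradients act as noisy ones and heat the fast coordinates.
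\end{itemize}

For unadjusted discretizations of \eqref{eq:kld} on this class of targets, the best earlier exponent of $\kappa$ that we know of is $5/6$. It was obtained in \cite{ACZ25} from a warm start, for a version of the randomized midpoint method \cite{SL19}. The deterministic midpoint method has a better dependence on $d$ and a worse known dependence on $\kappa$, namely $\tilde{\mathcal O}(\kappa^{5/4}d^{1/4}\epsilon^{-1/2})$ \cite{CCLZ26}. Samplers with rejection or event-driven corrections lie outside our lower bounds. Reflected proximal dynamics uses $\tilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ queries from a warm start and $\tilde{\mathcal O}(\kappa^{6/7}d^{1/4})$ without one \cite{YGC26}; see also \cite{CCRZ26,BR26b}. Our subject is the plain unadjusted scheme, and we make no claim of optimality among all samplers. In smooth convex optimization, He and Zhang \cite{HZ26} showed that randomized schedules partially accelerate the heavy-ball method. That is the closest counterpart of our upper bound.

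Several tools come from earlier work. The transport term in our Lyapunov function was introduced by Lu \cite{Lu26} in continuous time; see \cite{MSWW26} for exact Hamiltonian Monte Carlo. Modified energies are classical for smooth potentials \cite{HLW06}, and a Poisson-equation corrector is used for overdamped Langevin Monte Carlo in \cite{PW26}. The heating mechanism is a discrete form of stochastic acceleration \cite{KP80}. Small bumps in the potential were used in \cite{CLW21} to bound pathwise errors from below.

Section~\ref{sec:upper} defines the algorithm and states the convergence guarantees. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notations.}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $\KL$, $\TV$ and $\cW_2$ are the Kullback--Leibler divergence and the total variation and $2$-Wasserstein distances.
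\item For a density $p$, $\cS(p)=-\int p\log p$ is its entropy and $\cI(p)=\int\|\nabla\log p\|^2p$ is its Fisher information. We apply functionals of laws also to random vectors. $\cS(X|Y)$ is the conditional entropy.
\item $H(x,v)=f(x)+\|v\|^2/2$ and $\mu=\pi\otimes\cN(0,I_d)\propto e^{-H}$. For a law $\rho$ of $(x,v)$,
\[
D(\rho)=\KL(\rho\|\mu),\quad D_x(\rho)=\KL(\Law(x)\|\pi),\quad D_v(\rho)=\E\,\KL(\Law(v|x)\|\cN(0,I_d)),
\]
so that $D=D_x+D_v$.
\item $c,C>0$ are constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the ratio $\bar\beta$ in Assumption~\ref{ass:regime}. $\tilde{\mathcal O}$ also hides logarithms.
\end{itemize}

\section{Regime-Switching Leapfrog Langevin Monte Carlo}\label{sec:upper}

\subsection{The Algorithm}

Fix a base stepsize $\eta>0$. From the state $(x_k,v_k)$, one iteration proceeds as follows.
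\begin{enumerate}
\item \textbf{Regime Update:} Draw the next regime $(\beta_k,r_k)$ and set $h_k=\eta\beta_k$.
\item \textbf{Position and Velocity Update:} With i.i.d.\ $\xi_k\sim\cN(0,I_d)$, set
\begin{equation}\label{eq:alg}
\begin{aligned}
\tilde v_k&=r_kv_k+\sqrt{1-r_k^2}\,\xi_k, & u_k&=\tilde v_k-\tfrac{h_k}{2}\nabla f(x_k),\\
x_{k+1}&=x_k+h_ku_k, & v_{k+1}&=u_k-\tfrac{h_k}{2}\nabla f(x_{k+1}).
\end{aligned}
\end{equation}
\end{enumerate}
Each iteration needs one new gradient. We write $(x_{k+1},v_{k+1})=\Phi_{h_k}(x_k,\tilde v_k)$. The leapfrog map $\Phi_h$ preserves Lebesgue measure. We call $1-r_k$ the damping, and we denote by $\rho_0$ the law of $(x_0,v_0)$ and by $\nu_k$ the law of $x_k$.

The choice $r_k=e^{-\gamma(h_{k-1}+h_k)/2}$ gives the positions of OBABO with friction $\gamma$. Regimes with $r_k\in\{0,1\}$ give unadjusted Hamiltonian Monte Carlo, with fixed or random trajectory lengths. The choice $r_k\equiv0$ gives Langevin Monte Carlo with stepsizes $h_k^2/2$.

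\subsection{Assumptions}

\begin{assumption}[Potential]\label{ass:f}
$f\in C^2(\R^d)$ and $mI_d\preceq\nabla^2f\preceq MI_d$, where $0<m\le M$. We write $\kappa=M/m$, and $x_*$ for the minimizer of $f$.
\end{assumption}

\begin{assumption}[Regime Process]\label{ass:regime}
For a fixed $\bar\beta>1$, the process $(\beta_k,r_k)_{k\ge0}$ takes values in $[1,\bar\beta]\times[0,1]$. This process, the noise $(\xi_k)$ and the initial state are independent. The law of the process and $\eta$ may depend on $m$, $M$, $d$ and the accuracy, but not otherwise on $f$.
\end{assumption}

The \emph{iteration complexity} $K(\epsilon)$ of a regime process with base stepsize $\eta$ is the least $K$, possibly infinite, such that
\begin{equation}\label{eq:complexity}
\KL(\nu_k\|\pi)\le\epsilon^2\qquad\text{for all }k\ge K .
\end{equation}
This is required for every $f$ satisfying Assumption~\ref{ass:f} and every starting point with $\|x_0-x_*\|\le\sqrt{d/m}$, where $v_0\sim\cN(0,I_d)$.

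We say that $\beta$ has a \emph{jitter law} if it is uniform on $[1,\bar\beta]$, or uniform on the midpoints of $N\ge1/(M\eta^2)$ equal subintervals of $[1,\bar\beta]$. The second choice has finitely many regimes, as in \cite{WWZ25}.

If $f(x)=F(\omega_0x)$, then $(\omega_0x_k,v_k)$ is the chain for $F$ with base stepsize $\omega_0\eta$. We may therefore normalize $M=1$.

\subsection{Convergence Analysis}

Under Assumption~\ref{ass:f}, one leapfrog step can change $H$ by an amount of order $\eta^2$. The first proposition shows that a random stepsize gains two orders, after a small correction of $H$. Put
\[
Q(x,v)=\|v\|^2+\|\nabla f(x)\|^2,\qquad \cR(\rho)=\eta d+D(\rho)/\eta .
\]

\begin{proposition}[Modified Energy for Random Stepsizes]\label{prop:energy}
Let Assumption~\ref{ass:f} hold with $M=1$, let $\eta\le c$, and let $\beta$ have a jitter law. There is a function $\cC$ on $\R^{2d}$ such that, for every $z=(x,v)$ and every law $\rho$ with $D(\rho)<\infty$,
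\begin{enumerate}[(a)]
\item $\left|\E\left[(H+\cC)(\Phi_{\eta\beta}(z))\right]-(H+\cC)(z)\right|\le C\eta^4Q(z)$;
\item $\|\nabla_v\cC(z)\|^2\le C\eta^4Q(z)$;
\item $|\E_\rho\,\cC|\le C\eta^2\cR(\rho)$.
\end{enumerate}
\end{proposition}

The refreshment dissipates only $D_v$. To reach $D_x$ we use Lu's functional \cite{Lu26},
\[
J(\rho)=\E_\rho\langle v,x-\cT(x)\rangle ,
\]
where $\cT$ is the optimal transport map from $\Law(x)$ to $\pi$.

\begin{proposition}[Transport Inequality for One Leapfrog Step]\label{prop:virial}
Let Assumption~\ref{ass:f} hold with $M=1$, let $\eta\le c$, and let $h\in[\eta,\bar\beta\eta]$. If $D(\rho)<\infty$ and $\rho'$ is the image of $\rho$ under $\Phi_h$, then
\[
J(\rho')-J(\rho)\le h\left[D_v(\rho)+D_v(\rho')-\tfrac12D_x(\rho)\right]+C\eta^3\cR(\rho).
\]
\end{proposition}

None of these error terms involves $\kappa$. Together the two propositions give our main convergence result.

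\begin{theorem}[Non-Asymptotic Error Bound]\label{thm:upper}
Let Assumptions~\ref{ass:f} and~\ref{ass:regime} hold. Let the $\beta_k$ be i.i.d.\ with a jitter law, and let $r_k=e^{-\eta\sqrt m}$. If $\eta\sqrt M\le c\kappa^{-1/6}$, then for every $\rho_0$ and every $k\ge0$,
\begin{equation}\label{eq:upper}
\KL(\nu_k\|\pi)\le3e^{-c\eta\sqrt m\,k}\,\KL(\rho_0\|\mu)+C\sqrt\kappa\,d\,(\eta\sqrt M)^3 .
\end{equation}
\end{theorem}

\begin{corollary}[Iteration Complexity]\label{cor:upper}
In Theorem~\ref{thm:upper}, let $\epsilon\in(0,1]$ and take $\eta\sqrt M=c\kappa^{-1/6}d^{-1/3}\epsilon^{2/3}$, with $c$ small enough. For any initial law with $R^2=\E[M\|x_0-x_*\|^2+\|v_0\|^2]<\infty$, we have $\KL(\nu_k\|\pi)\le\epsilon^2$ for all
\[
k\ge C\kappa^{2/3}d^{1/3}\epsilon^{-2/3}\log\frac{2\kappa d(1+R)}{\epsilon}.
\]
In particular, $K(\epsilon)=\tilde{\mathcal O}(\kappa^{2/3}d^{1/3}\epsilon^{-2/3})$.
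\end{corollary}

We comment on three features of this bound.
\begin{enumerate}
\item \textbf{Dependence on the metric:} By the inequalities of Pinsker and Talagrand, the same number of iterations gives $\TV(\nu_k,\pi)\le\epsilon$ and $\cW_2(\nu_k,\pi)\le\epsilon\sqrt{2/m}$.
\item \textbf{Dependence on the start:} Point masses are allowed, and $R$ enters logarithmically. For fixed parameters, cold-start bounds that are sublinear in $\kappa$ are ruled out in \cite{BR26a}.
\item \textbf{Dependence on the regimes:} Any fixed $\bar\beta>1$ is allowed. A jitter of one percent already gives the exponent $2/3$, with constants that depend on the amount of jitter.
\end{enumerate}

\section{Lower Bounds}\label{sec:lower}

\subsection{Deterministic Switching}

\begin{theorem}[Deterministic Stepsizes Do Not Accelerate]\label{thm:det}
Let $d\ge4$. Let $(\beta_k,r_k)$ be a deterministic sequence satisfying Assumption~\ref{ass:regime} and $\sup_k(1-r_k)\le\bar\beta\inf_k(1-r_k)$. Then $K(1/2)\ge c\kappa$ for every $\eta>0$.
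\end{theorem}

The condition holds for constant $r_k$, and for OBABO with a constant friction $\gamma$. The proof is a dichotomy in the spirit of \cite{GTD25,BR26a}. If the damping is at least of order $M\eta^2$, a Gaussian mode relaxes slowly. Otherwise there is a potential on which the chain escapes to infinity with positive probability.

\subsection{Random Switching}

\begin{theorem}[Optimality of the Exponent $2/3$]\label{thm:lower}
Let $\delta\in(0,2/3)$ and $d\ge64/\delta$. There is $\kappa_0=\kappa_0(\delta,d,\bar\beta)$ such that the following holds for all $\kappa\ge\kappa_0$, all $\eta>0$ and every regime process satisfying Assumption~\ref{ass:regime}.
\begin{enumerate}[(a)]
\item If $(r_k)$ is stationary, then $K(1/2)>\kappa^{2/3-\delta}$. If $r_k$ is a deterministic constant, this remains true when the accuracy requirement in \eqref{eq:complexity} is replaced by $\TV(\nu_k,\pi)\le1/4$.
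\item Without any stationarity, suppose that for some $\alpha\ge0$,
\[
\KL(\nu_k\|\pi)\le\kappa^{\delta/2}e^{-\alpha k}\,\KL(\rho_0\|\mu)+\tfrac18
\]
for all $k\ge0$, all $\rho_0$ and all $f$ satisfying Assumption~\ref{ass:f}. Then $\alpha\le\kappa^{-2/3+\delta}\log\kappa$.
\end{enumerate}
\end{theorem}

Part (a) covers every Markov regime chain started from its invariant law, whatever the number of regimes and the spectral gap. The dimension is fixed as $\kappa\to\infty$. Hence no bound $K(\epsilon)\le C(d,\epsilon)\kappa^{a}$ with $a<2/3$ is possible in this class, for any function $C(d,\epsilon)$. Part (b) matches Theorem~\ref{thm:upper}, which gives $\alpha$ of order $\kappa^{-2/3}$ at fixed $d$.

The exponent has a simple explanation. Take $M=1$. A potential that is rough at scale $\eta$ adds energy of order $\eta^4$ per step, so the damping $1-r$ must be at least of order $\eta^4$. The slowest mode needs about $\kappa(1-r)/\eta^2$ steps to relax, and never fewer than $\sqrt\kappa/\eta$. The larger of $\kappa\eta^2$ and $\sqrt\kappa/\eta$ is at least $\kappa^{2/3}$.

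\section{Conclusion}\label{sec:concl}

Random switching of the stepsize improves the order of the iteration complexity of the leapfrog Langevin sampler on smooth strongly log-concave targets. For stepsizes within a fixed ratio and constant damping, the optimal exponent of $\kappa$ in KL divergence is $2/3$ with randomness and at least $1$ without it. Stationary switching of the friction does not lower it further.

Some questions remain. We do not claim that the powers of $d$ and $\epsilon$ are optimal, and Theorem~\ref{thm:lower} gives no lower bound in $\cW_2$. Our lower bounds do not cover stepsize ratios that grow with $\kappa$, or switching that depends on the state. They also do not cover general non-stationary friction schedules for which accuracy is required only from some time on.

\appendix

\section{Technical Proofs}\label{sec:proofs}

We normalize $M=1$, so that $m=1/\kappa$. We use standard facts on optimal transport from \cite{Vil03}: Brenier's theorem, the Benamou--Brenier formula, displacement convexity of $\KL(\cdot\|\pi)$, and Talagrand's inequality $\cW_2^2(\nu,\pi)\le(2/m)\KL(\nu\|\pi)$.

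\subsection{A Preliminary Lemma}

\begin{lemma}\label{lem:equi}
Let $g=\nabla f$, let $D=\KL(\nu\|\pi)<\infty$ and let $0<s\le1/2$. Then $\E_\nu\|g\|^2\le2d+4D$, and each of
\[
\left|\E_\nu\|g\|^2-\cI(\pi)\right|,\qquad\left|\E_\nu[\Delta f-\|g\|^2]\right|,\qquad\cI(\pi)-\cI(\nu)
\]
is at most $C(sd+D/s)$, with a universal $C$.
\end{lemma}

\begin{proof}
By \cite[Proposition~1.1]{CE17}, there is a coupling of $X\sim\nu$ and $Y\sim\pi$ with
\[
\E[f(X)-f(Y)-\langle g(Y),X-Y\rangle]\le D .
\]
Since $f$ is convex and $1$-smooth, the integrand is at least $\|g(X)-g(Y)\|^2/2$. Also $\cI(\pi)=\E_\pi\|g\|^2=\E_\pi\Delta f\le d$. So $(\E_\nu\|g\|^2)^{1/2}$ is within $\sqrt{2D}$ of $\cI(\pi)^{1/2}$, which gives the first two claims.

For $t=\pm s$, the map $x\mapsto x+tg(x)$ is a diffeomorphism. Changing variables,
\[
1=\E_\pi\left[e^{f(x)-f(x+tg)}\det(I+t\nabla^2f)\right]\ge\E_\pi\exp\left(t(\Delta f-\|g\|^2)-t^2(d+\|g\|^2/2)\right).
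\]
The Donsker--Varadhan inequality gives $t\,\E_\nu[\Delta f-\|g\|^2]\le D+t^2(d+\E_\nu\|g\|^2/2)$, which is the third claim. Finally, expanding $\E_\nu\|\nabla\log\nu+g\|^2\ge0$ and integrating by parts gives $\cI(\nu)\ge\E_\nu[2\Delta f-\|g\|^2]$. The last claim follows from the previous two.
\end{proof}

Talagrand's inequality, applied conditionally on $x$, couples $v$ with a standard Gaussian $G$ that is independent of $x$ and satisfies $\E\|v-G\|^2\le2D_v$. Hence $\E\|\E[v|x]\|^2\le2D_v$, and $(\E\,v^\top\nabla^2f(x)v)^{1/2}$ is within $\sqrt{2D_v}$ of $(\E\Delta f(x))^{1/2}$. Together with Lemma~\ref{lem:equi} for $s=\eta$, this gives
\begin{equation}\label{eq:equi}
\E_\rho Q\le4(d+D(\rho)),\qquad\left|\E_\rho\left[v^\top\nabla^2f(x)v-\|\nabla f(x)\|^2\right]\right|\le C\cR(\rho).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:energy}}

\begin{proof}
For $z=(x,v)$ write $g=\nabla f(x)$ and $Q=Q(z)$, and define
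\[
X_z(t)=x+tv-\tfrac{t^2}{2}g,\qquad\phi_z(t)=f(X_z(t)).
\]
Then $\phi_z'(t)=\langle\nabla f(X_z(t)),v-tg\rangle$ and $|\phi_z''(t)|\le C(1+t)^2Q$ for $t\ge0$.

\paragraph{Step 1: The energy error is a quadrature error.}
Let $h\in[\eta,\bar\beta\eta]$, $z'=(x',v')=\Phi_h(z)$, $g'=\nabla f(x')$ and $e=g'-g$. Then $x'=X_z(h)$, $v'=v-\frac h2(g+g')$ and $\|e\|\le C\eta\sqrt Q$. The error of the trapezoidal rule for $\phi_z'$ is
\[
\mathcal E(h):=\int_0^h\left(\tfrac h2-t\right)\phi_z''(t)\,dt=f(x')-f(x)-\tfrac h2\langle v,g+g'\rangle+\tfrac{h^2}{2}\langle g,g'\rangle .
\]
Expanding $\|v'\|^2$ gives the identity
\begin{equation}\label{eq:energy}
H(z')-H(z)=\mathcal E(h)+\tfrac{h^2}{8}\|e\|^2=\mathcal E(h)+O(\eta^4Q).
\end{equation}

\paragraph{Step 2: A renewal equation.}
Let $\beta$ be uniform on $[1,\bar\beta]$, and put $p(t)=\E[(\beta/2-t)\mathbf 1_{\beta>t}]$ for $t\ge0$. This function is Lipschitz, has compact support, and has integral zero. Let $q$ vanish on $(-\infty,0)$ and solve
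\begin{equation}\label{eq:renewal}
q(t)=p(t)+\E\,q(t-\beta),\qquad t\ge0 .
\end{equation}
The increment $\beta$ is bounded and has a density. So $q(t)$ converges exponentially fast to $\int p/\E\beta=0$, by the key renewal theorem with rate \cite[Theorem~VII.2.10]{Asm03}. By \eqref{eq:renewal}, $q$ is Lipschitz on $[0,\infty)$, with $q'(t)=p'(t)+(q(t-1)-q(t-\bar\beta))/(\bar\beta-1)$. Hence $|q(t)|+|q'(t)|\le Ce^{-ct}$ almost everywhere. Define the linear functional
\begin{equation}\label{eq:A}
\cA[\phi]=\int_0^\infty\eta\,q(t/\eta)\,\phi''(t)\,dt=-\int_0^\infty q'(t/\eta)\left(\phi'(t)-\phi'(0)\right)dt .
\end{equation}
Evaluate \eqref{eq:renewal} at $t/\eta$, multiply by $\eta\phi_z''(t)$ and integrate. This gives
\begin{equation}\label{eq:poisson}
\E\left[\mathcal E(\eta\beta)+\cA[\phi_z(\eta\beta+\cdot)]\right]=\cA[\phi_z].
\end{equation}
By the second form in \eqref{eq:A}, the function $h\mapsto\mathcal E(h)+\cA[\phi_z(h+\cdot)]$ is $C\eta Q$-Lipschitz on $[\eta,\bar\beta\eta]$. Rounding $\beta$ to one of $N\ge\eta^{-2}$ midpoints moves $h$ by $O(\eta^3)$. So for the discrete jitter law, \eqref{eq:poisson} holds up to $O(\eta^4Q)$.

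\paragraph{Step 3: Restarting the parabola.}
Direct computation gives $X_{z'}(s)-X_z(h+s)=-\frac12s(h+s)e$. Let $\psi(s)=\phi_{z'}(s)-\phi_z(h+s)$. Then
\[
\psi'(s)=\left\langle\nabla f(X_{z'}(s))-\nabla f(X_z(h+s)),\dot X_z(h+s)\right\rangle-\left(s+\tfrac h2\right)\langle\nabla f(X_{z'}(s)),e\rangle .
\]
The first term is $O(\eta(s+\eta)^2(1+s)Q)$. In the second, replacing $\nabla f(X_{z'}(s))$ by $(g+g')/2$ causes an error of the same order. Therefore
\[
\psi'(s)-\psi'(0)=-\tfrac s2\left(\|g'\|^2-\|g\|^2\right)+O\left(\eta(s+\eta)^2(1+s)Q\right).
\]
With $a_0=\frac12\int_0^\infty q$, formula \eqref{eq:A} now gives
\begin{equation}\label{eq:restart}
\cA[\phi_{z'}]-\cA[\phi_z(h+\cdot)]=-a_0\eta^2\left(\|g'\|^2-\|g\|^2\right)+O(\eta^4Q).
\end{equation}
Define
\[
\cC(z)=\cA[\phi_z]+a_0\eta^2\left(\|\nabla f(x)\|^2-\cI(\pi)\right).
\]
Claim (a) follows from \eqref{eq:energy}, \eqref{eq:poisson} and \eqref{eq:restart}. Claim (b) follows from \eqref{eq:A} and
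\[
\nabla_v\left(\phi_z'(t)-\phi_z'(0)\right)=t\nabla^2f(X_z(t))(v-tg)+\nabla f(X_z(t))-g=O\left(t(1+t)\sqrt Q\right).
\]

\paragraph{Step 4: The mean of the correction.}
Let $(x(t),v(t))$ be the exact Hamiltonian flow started at $z$. It preserves $\mu$, and hence $D$. Along the flow, the derivative of $\langle\nabla f(x),v\rangle$ is $v^\top\nabla^2f\,v-\|\nabla f\|^2$. By \eqref{eq:equi}, its mean under $z\sim\rho$ is $O(\cR(\rho))$ at every time. Gronwall's inequality shows that $(x(t),v(t))$ differs from $(X_z(t),\dot X_z(t))$ by $O(t^2e^{Ct}\sqrt Q)$. Thus
\begin{equation}\label{eq:center}
\left|\E_\rho[\phi_z'(t)-\phi_z'(0)]\right|\le Ct\,\cR(\rho)+Ct^2e^{Ct}(d+D(\rho)).
\end{equation}
Insert this in \eqref{eq:A}, and use $\eta\le c$ and $\eta(d+D)\le\cR$. We get $|\E_\rho\cA[\phi_z]|\le C\eta^2\cR(\rho)$. Lemma~\ref{lem:equi} bounds the other term of $\cC$, which proves (c).
\end{proof}

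\subsection{Proof of Proposition~\ref{prop:virial}}

The next lemma is a form of the dynamic representation of entropic optimal transport; see \cite{GLR17}. We include the short proof.

\begin{lemma}\label{lem:bridge}
Let $(X,Y)$ have finite second moments and finite joint entropy, and let $\varepsilon>0$. Put $Z_t=(1-t)X+tY+\sqrt{\varepsilon t(1-t)}\,G$, with an independent $G\sim\cN(0,I_d)$. Then
\[
\cW_2^2(X,Y)+\frac{\varepsilon^2}{4}\int_0^1\cI(Z_t)\,dt\le\E\|X-Y\|^2+\varepsilon\left[d\log(2\pi\varepsilon)-\cS(X|Y)-\cS(Y|X)\right].
\]
\end{lemma}

\begin{proof}
Let $b_t^+=\E[(Y-Z_t)/(1-t)\,|\,Z_t]$ and $b_t^-=\E[(Z_t-X)/t\,|\,Z_t]$. Given $(X,Y)$, the vector $Z_t$ has the law at time $t$ of a Brownian bridge from $X$ to $Y$ with variance parameter $\varepsilon$. F\"ollmer's formula \cite{Leh13}, applied conditionally on $X$, states that
\[
\int_0^1\E\left\|\E\left[\tfrac{Y-Z_t}{1-t}\,\Big|\,X,Z_t\right]\right\|^2dt=2\varepsilon\,\E\,\KL\left(\Law(Y|X)\,\|\,\cN(X,\varepsilon I_d)\right).
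\]
The right side equals $\E\|X-Y\|^2+\varepsilon d\log(2\pi\varepsilon)-2\varepsilon\cS(Y|X)$. By Jensen's inequality it bounds $\int_0^1\E\|b_t^+\|^2dt$. The same holds for $b^-$, with $X$ and $Y$ exchanged.

Let $p_t$ be the density of $Z_t$. Tweedie's formula gives $b_t^+-b_t^-=\varepsilon\nabla\log p_t(Z_t)$. Also $b_t:=(b_t^++b_t^-)/2$ equals $\E[\dot Z_t|Z_t]$, so it is a velocity field for the curve $(p_t)$. By the Benamou--Brenier formula, $\cW_2^2(X,Y)\le\int_0^1\E\|b_t\|^2dt$. The claim follows from
\[
\|b_t\|^2+\tfrac14\|b_t^+-b_t^-\|^2=\tfrac12\left(\|b_t^+\|^2+\|b_t^-\|^2\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:virial}]
Let $(x,v)\sim\rho$ and $(x',v')=\Phi_h(x,v)$, and put $u=v-\frac h2g=v'+\frac h2g'$. Write $D=D(\rho)$ and $\cR=\cR(\rho)$. Since $\Phi_h$ preserves volume, \eqref{eq:energy} gives $D(\rho')=D+O(\eta^2(d+D))$. A shift of the velocity by a function of the position preserves its conditional entropy, so
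\begin{equation}\label{eq:shift}
\begin{aligned}
D_v(x,u)&=D_v(\rho)-\tfrac h2\E\langle g,v\rangle+\tfrac{h^2}{8}\E\|g\|^2,\\
D_v(x',u)&=D_v(\rho')+\tfrac h2\E\langle g',v'\rangle+\tfrac{h^2}{8}\E\|g'\|^2 .
\end{aligned}
\end{equation}
We have $|\E\langle g,v\rangle|^2\le2D_v(\rho)\E\|g\|^2$, and likewise for $\rho'$. So $D(\rho')$, $D(x,u)$ and $D(x',u)$ are all at most $C(D+\eta^2d)=C\eta\cR$.

\paragraph{Step 1: The two half kicks.}
Convexity gives $\langle g,x-\cT(x)\rangle\ge f(x)-f(\cT(x))$, and $\E f(x)-\E_\pi f=D_x(\rho)+\cS(x)-\cS(\pi)$. The same holds at $x'$. Hence
\begin{equation}\label{eq:kicks}
\begin{aligned}
J(x,u)-J(x,v)&\le-\tfrac h2\left[D_x(\rho)+\cS(x)-\cS(\pi)\right],\\
J(x',v')-J(x',u)&\le-\tfrac h2\left[D_x(\rho')+\cS(x')-\cS(\pi)\right].
\end{aligned}
\end{equation}

\paragraph{Step 2: The free flight.}
Apply Lemma~\ref{lem:bridge} with $X=x'=x+hu$, $Y=\cT(x)$ and $\varepsilon=h^2$. The map $\cT$ is almost everywhere invertible, so $\cS(X|Y)=\cS(u|x)+d\log h$. Also $\cS(Y|X)=\cS(X|Y)+\cS(\pi)-\cS(x')$. With $\bar\cI=\int_0^1\cI(Z_t)dt$, we obtain
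\[
\cW_2^2(x',\pi)+\tfrac{h^4}{4}\bar\cI\le\cW_2^2(x,\pi)+2hJ(x,u)+h^2\left[2D_v(x,u)+\cS(x')-\cS(\pi)\right].
\]
The same inequality holds for the reversed flight from $(x',-u)$ to $x$, with a corresponding quantity $\bar\cI'$. Add the two and divide by $2h$:
\begin{equation}\label{eq:flight}
J(x',u)-J(x,u)\le h\left[D_v(x,u)+D_v(x',u)\right]+\tfrac h2\left[\cS(x)+\cS(x')-2\cS(\pi)\right]-\tfrac{h^3}{8}(\bar\cI+\bar\cI').
\end{equation}
The entropies cancel in the sum of \eqref{eq:kicks} and \eqref{eq:flight}. Using \eqref{eq:shift} and $D_x(\rho')\ge0$, we get the claimed inequality with the error term
\begin{equation}\label{eq:rest}
\tfrac{h^2}{2}\E\left[\langle g',v'\rangle-\langle g,v\rangle\right]+\tfrac{h^3}{8}\left(\E\|g\|^2+\E\|g'\|^2-\bar\cI-\bar\cI'\right).
\end{equation}

\paragraph{Step 3: The error term.}
We have $\langle g,v\rangle=\phi_z'(0)$ and $\langle g',v'\rangle=\phi_z'(h)+O(\eta^2Q)$. So the first term of \eqref{eq:rest} is $O(\eta^3\cR)$ by \eqref{eq:center}. By Lemma~\ref{lem:equi}, $\E\|g\|^2$ and $\E\|g'\|^2$ are at most $\cI(\pi)+C\cR$. It remains to show that $\cI(Z_t)\ge\cI(\pi)-C\cR$; the reversed flight is treated in the same way.

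Let $y_t=(1-t)x+t\cT(x)$, so that $Z_t=y_t+(1-t)hu+h\sqrt{t(1-t)}\,G$. Displacement convexity gives $D_x(y_t,u)\le D_x(\rho)$. Since $y_t$ is a function of $x$, also $D_v(y_t,u)\le D_v(x,u)$. By data processing,
\[
\KL(\Law(Z_t)\|\pi_s)\le D(x,u)\le C\eta\cR,\qquad\text{where }\pi_s=\pi*\cN(0,sI_d),\quad s=(1-t)h^2 .
\]
Gaussian convolution preserves strong log-concavity and the bound $-\nabla^2\log\pi_s\preceq I_d$. So Lemma~\ref{lem:equi} applies to $\pi_s$ and gives $\cI(Z_t)\ge\cI(\pi_s)-C\cR$. Finally, $\frac{d}{ds}\cI(\pi_s)=-\E_{\pi_s}\mathrm{tr}\,[(\nabla^2\log\pi_s)^2]\ge-d$. Hence $\cI(\pi_s)\ge\cI(\pi)-h^2d$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\gamma=\sqrt m$ and $\lambda=1/(24\bar\beta)$. The stepsize condition reads $\eta^3\le c^3\gamma$. For a law $\rho$ with $D=D(\rho)<\infty$, define
\[
\cL(\rho)=D+\E_\rho\,\cC+\lambda\gamma\left(J-\bar\beta\eta D_v\right).
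\]
The Cauchy--Schwarz and Talagrand inequalities give $\gamma|J|\le2\sqrt{D_xD_v}\le D$. With Proposition~\ref{prop:energy}(c), for $c$ small,
\begin{equation}\label{eq:equiv}
|\cL(\rho)-D|\le\tfrac12D+C\eta^3d .
\end{equation}
Let $\tilde\rho$ be the law after the refreshment, and let $\rho'$ be the image of $\tilde\rho$ under $\Phi_{\eta\beta}$ for a given $\beta$. Below, $D$, $D_x$ and $D_v$ refer to $\rho$.

\paragraph{Step 1: Entropy and modified energy.}
The refreshment runs the Ornstein--Uhlenbeck flow $(\rho_t)$ in $v$ for time $\gamma\eta$. With $w=\nabla_v\log(d\rho_t/d\mu)$, we have $\frac{d}{dt}D(\rho_t)=-\E\|w\|^2$ and $\frac{d}{dt}\E\,\cC=-\E\langle\nabla_v\cC,w\rangle$. By Proposition~\ref{prop:energy}(b) and \eqref{eq:equi},
\[
\tfrac{d}{dt}\left(\tfrac12D(\rho_t)+\E\,\cC\right)\le\tfrac12\E\|\nabla_v\cC\|^2\le C\eta^4(d+D).
\]
The Gaussian logarithmic Sobolev inequality gives $D-D(\tilde\rho)\ge(1-e^{-2\gamma\eta})D_v\ge\gamma\eta D_v$. The leapfrog step preserves volume, so it changes $D+\E\,\cC$ by the mean change of $H+\cC$. By Proposition~\ref{prop:energy}(a),
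\begin{equation}\label{eq:step1}
\E_\beta\left[D(\rho')+\E_{\rho'}\cC\right]-\left[D+\E_\rho\,\cC\right]\le-\tfrac12\gamma\eta D_v+C\eta^4(d+D).
\end{equation}

\paragraph{Step 2: The transport term.}
The refreshment leaves $D_x$ unchanged, does not increase $D_v$, and multiplies $J$ by $e^{-\gamma\eta}$. Hence $J(\tilde\rho)-J(\rho)\le2\eta\sqrt{D_xD_v}\le\eta(\frac14D_x+4D_v)$. Proposition~\ref{prop:virial}, applied to $\tilde\rho$, then gives for every $\beta$
\begin{equation}\label{eq:step2}
(J-\bar\beta\eta D_v)(\rho')-(J-\bar\beta\eta D_v)(\rho)\le\eta\left(6\bar\beta D_v-\tfrac14D_x\right)+C(\eta^4d+\eta^2D).
\end{equation}

\paragraph{Step 3: The recursion.}
Add $\lambda\gamma$ times \eqref{eq:step2} to \eqref{eq:step1}:
\[
\E_\beta\cL(\rho')-\cL(\rho)\le-\tfrac14\lambda\gamma\eta D+C(\gamma\eta^2+\eta^4)D+C\eta^4d .
\]
For $c$ small, the second term on the right is at most $\frac18\lambda\gamma\eta D$. By \eqref{eq:equiv},
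\[
\E_\beta\cL(\rho')\le\left(1-\tfrac1{12}\lambda\gamma\eta\right)\cL(\rho)+C\eta^4d .
\]
Apply this to the law $\rho_k$ of $(x_k,v_k)$ given $\beta_0,\dots,\beta_{k-1}$, which is independent of $\beta_k$. Iterating and using \eqref{eq:equiv} twice, we get $\E D(\rho_k)\le3e^{-\lambda\gamma\eta k/12}D(\rho_0)+C\eta^3d/\gamma$. By convexity and data processing, $\KL(\nu_k\|\pi)\le\E D(\rho_k)$. This proves \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:upper}}

\begin{proof}
Let $r=e^{-\eta\sqrt m}$ and normalize $f(x_*)=0$. Given the initial state and the regimes, $x_1$ is Gaussian with covariance $h_0^2(1-r^2)I_d$. Given also $(x_1,v_1)$, the vector $\tilde v_1$ is Gaussian with covariance $(1-r^2)I_d$. Conditioning does not increase entropy, and $\Phi_{h_1}$ preserves it. So $\cS(x_2,v_2)\ge d\log(\eta(1-r^2))$. Moreover $\E H(x_2,v_2)\le C(R^2+d)$ and $\int e^{-H}\le(C\sqrt\kappa)^d$. Therefore
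\[
\KL(\Law(x_2,v_2)\|\mu)\le C\left(R^2+d\log(2\kappa/\eta)\right).
\]
Apply Theorem~\ref{thm:upper} from time $2$ on. The choice of $\eta$ makes the second term of \eqref{eq:upper} at most $\epsilon^2/2$. The choice of $k$ does the same for the first.
\end{proof}

\subsection{Two Gaussian Tests}

In the lower bounds, $v_0\sim\cN(0,I_d)$ is always independent of $x_0$. So we may set $r_0=0$ without changing the law of the positions. With $b_k=(r_kh_{k-1}+h_k)/2\in[\eta/2,\bar\beta\eta]$, the scheme \eqref{eq:alg} becomes
\begin{equation}\label{eq:flightform}
u_k=r_ku_{k-1}-b_k\nabla f(x_k)+\sqrt{1-r_k^2}\,\xi_k,\qquad x_{k+1}=x_k+h_ku_k .
\end{equation}
Put $t_k=\sum_{j<k}h_j$ and $N_k=\sum_{j=0}^kr_{j+1}\cdots r_k$, where an empty product equals $1$. Fix a smooth cutoff $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}[(i)]
\item If $\eta\ge3$ and $f=\|x\|^2/2$, then $\TV(\nu_k,\pi)\to1$.
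\item Let $f=m\|x\|^2/2$ and $\bar x=\sqrt{d\kappa}\,e_1$. Let $x_0=\bar x$ or $x_0\sim\cN(\bar x,\kappa I_d)$. Given regimes with $\sum_{k<K}N_k\le\kappa/(2\bar\beta^2\eta^2)$, the vector $x_K$ is Gaussian with mean $y_K\bar x$, where $y_K\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y_k$ be the coefficient of $\xi_0$ in $x_k$, so that $y_0=0$ and $y_1=h_0$. If $|y_{k-1}|\le|y_k|$, then \eqref{eq:flightform} gives
\[
y_{k+1}/y_k\le1+h_kr_k\left(2/h_{k-1}-h_{k-1}/2\right)-h_k^2/2\le-3 .
\]
So $|y_k|\ge3^k$ for $k\ge1$, and the mass of every bounded set under $\nu_k$ tends to zero.

(ii) Let $y_k\bar x$ be the conditional mean of $x_k$. As long as $y_0,\dots,y_k\in[0,1]$, \eqref{eq:flightform} gives $0\le y_k-y_{k+1}\le m\bar\beta^2\eta^2N_k$. The claim follows by induction.
\end{proof}

We also need the leapfrog step for $f(x)=\omega^2x^2/2$ on $\R$. In the coordinate $w=\omega x+\ii v$, and with $s=\omega h$, it reads
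\begin{equation}\label{eq:AB}
w\mapsto A(s)w+B(s)\bar w,\qquad A(s)=1-\ii s-\tfrac{s^2}{2}+\tfrac{\ii s^3}{8},\qquad B(s)=\tfrac{\ii s^3}{8}.
\end{equation}
Here $|A|^2=1+|B|^2$. For small $s$, this map is within $O(s^3)$ of the rotation $w\mapsto e^{-\ii\vartheta(s)}w$, where $\vartheta=-\arg A$ satisfies $\vartheta(0)=0$ and $\vartheta'(s)=1+O(s^2)$.

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
Since $K(1/2)\ge1$, we may assume that $\kappa$ is large. By Lemma~\ref{lem:gauss}(i) we may assume $\eta<3$. We will fix a small $\sigma>0$ and then a small $\omega_0>0$, both depending only on $\bar\beta$. Put $\tau=\omega_0\eta$.

Suppose first that $\sup_k(1-r_k)>\sigma\tau^2$ for the given sequence. Then $N_k\le\bar\beta/(\sigma\tau^2)$, so Lemma~\ref{lem:gauss}(ii) applies for all $K\le\sigma\omega_0^2\kappa/(2\bar\beta^3)$. For such $K$, Talagrand's inequality gives $\KL(\nu_K\|\pi)\ge d/8>1/4$, as required.

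Now suppose that $1-r_k\le\sigma\tau^2$ for all $k\ge1$. We show that $K(1/2)=\infty$. We construct $F$ on $\R^4=\mathbb C^2$ with $\frac12I\preceq\nabla^2F\preceq5I$ and take $f(x)=F(\omega_0x)$, adding quadratic coordinates if $d>4$. We work with the chain for $F$, whose steps $h_k$ lie in $[\tau,\bar\beta\tau]$. The constants below do not depend on $\sigma$ or $\omega_0$, and we assume $\tau\le\sigma$.

\paragraph{Step 1: An outward spiral.}
Let $\Omega=\mathrm{diag}(1,\sqrt2)$, $\varepsilon=\sigma\tau$, $X(t)=e^{\varepsilon t}(e^{\ii t},e^{\ii\sqrt2t})$ and $w_k=e^{\varepsilon t_k}$. Since $\sqrt2$ is badly approximable, $|e^{\ii s}-1|+|e^{\ii\sqrt2s}-1|\ge c\min(s,1/s)$ for $s>0$. Comparing both angles and radii, we find for $j<k$ and $s=t_k-t_j\ge\tau$ that
\begin{equation}\label{eq:sep}
\|X(t_k)-X(t_j)\|\ge cw_k\max\left\{\min(s,1/s),\min(1,\varepsilon s)\right\}\ge c\tau w_k .
\end{equation}
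The last step uses $\sqrt\varepsilon\ge\tau$. Starting from $x_0^*=X(0)$, define
\[
e_k=x_k^*-X(t_k),\qquad u_k^*=\dot X(t_k)+\tfrac{h_k}{2}\ddot X(t_k)-e_k,\qquad x_{k+1}^*=x_k^*+h_ku_k^* .
\]
Taylor's formula gives $e_{k+1}=(1-h_k)e_k+O(\tau^3w_k)$. So $e_k=O(\tau^2w_k)$ and
\[
u_k^*-u_{k-1}^*=\tfrac12(h_{k-1}+h_k)\ddot X(t_k)+O(\tau^3w_k).
\]
Put $\zeta_0=0$, and for $k\ge1$ define $\zeta_k$ by $u_k^*=r_ku_{k-1}^*-b_k(\Omega^2x_k^*+\zeta_k)$. Since $\ddot X(t_k)=-\Omega^2X(t_k)+O(\varepsilon w_k)$,
\[
\|\zeta_k\|\le C\left(\varepsilon+\tau^2+(1-r_k)/\tau\right)w_k\le C\sigma\tau w_k .
\]

\paragraph{Step 2: The potential.}
By \eqref{eq:sep}, for a small $c$ the balls with centers $x_k^*$ and radii $\ell_k=c\tau w_k$ are disjoint. Let
\[
F(x)=\tfrac12\|\Omega x\|^2+\sum_k\chi\left(\|x-x_k^*\|/\ell_k\right)\langle\zeta_k,x-x_k^*\rangle .
\]
The Hessian of the sum has norm at most $C\sigma$, and we fix $\sigma$ so that this is at most $1/2$. The minimizer is $0$, so $x_0=x_0^*$ is an admissible start for large $\kappa$.

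\paragraph{Step 3: Escape.}
As long as $\|x_j-x_j^*\|\le\ell_j/2$, we have $\nabla F(x_j)=\Omega^2x_j+\zeta_j$. The differences $(x_j-x_j^*,u_j-u_j^*)$ then follow \eqref{eq:flightform} for the potential $\|\Omega x\|^2/2$. By \eqref{eq:AB}, each step of that linear scheme has norm at most $1+C\tau^3$ in the coordinates $(\Omega x,v)$. Choose $\omega_0$ so small that $1+C\tau^3\le e^{\varepsilon\tau/2}$. Then, up to and including the first exit time,
\[
\frac{\|x_k-x_k^*\|}{w_k}\le\|u_0-u_0^*\|+\sum_{j\ge1}e^{-\varepsilon t_j/2}\|\xi_j\| .
\]
The right side is an almost surely convergent sum of independent terms, each with $0$ in its support. So with positive probability it is smaller than $\ell_0/2$. On this event no exit occurs, and $\|x_k\|\ge w_k$ for all $k$. Hence $\cW_2(\nu_k,\pi)$ and $\KL(\nu_k\|\pi)$ tend to infinity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

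Varying steps can resonate with a particular frequency. The following sum rule shows that they cannot resonate with many frequencies. It is an analogue of the trace formulas of scattering theory \cite{DK99}. For an interval $I$ of indices, write the composition of the leapfrog steps \eqref{eq:AB} with stepsizes $(h_l)_{l\in I}$ as $w\mapsto A_I(\omega)w+B_I(\omega)\bar w$. It preserves area, so $|A_I|^2=1+|B_I|^2$ for real $\omega$.

\begin{lemma}[Sum Rule]\label{lem:sum}
There is a universal constant $C_0$ such that, for all positive stepsizes,
\[
\int_\R\log\left(1+|B_I(\omega)|^2\right)\frac{d\omega}{\omega^6}=C_0\sum_{l\in I}h_l^5 .
\]
\end{lemma}

\begin{proof}
$A_I$ and $B_I$ are polynomials in $\omega$. Let $\mathrm{Im}\,\omega\ge0$, and let $y=\omega x$ and $v$ be complex. Put $w_\pm=y\pm\ii v$, so that the steps in $I$ send $w_+$ to $A_Iw_++B_Iw_-$. A flight $y\mapsto y+\omega hv$ and a kick $v\mapsto v-\omega hy/2$ do not decrease $4\,\mathrm{Im}(y\bar v)=|w_+|^2-|w_-|^2$. Starting from $w_+=1$ and $w_-=0$, we see that $|A_I|\ge1$ on the closed upper half-plane.

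So $\Psi(\omega)=\log A_I(\omega)-\sum_{l\in I}\log A(\omega h_l)$, with $\Psi(0)=0$, is holomorphic near that half-plane and grows at most logarithmically. Each $B(\omega h_l)$ is $O(\omega^3)$, so $A_I=\prod_lA(\omega h_l)+O(\omega^6)$ near $0$. Thus $\Psi(\omega)/\omega^6$ is holomorphic at $0$, and its integral over $\R$ vanishes by Cauchy's theorem. Taking real parts gives the claim, with $C_0=\int_\R\log(1+s^6/64)s^{-6}ds$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof constants may also depend on $\delta$ and $d$. The notation $o(1)$ refers to $\kappa\to\infty$ and is uniform in $\eta$ and in the regimes. Put
\[
K=\lfloor\kappa^{2/3-\delta}\rfloor,\qquad L=\lceil(\log\kappa)^2\rceil,\qquad\theta=\kappa^{-\delta/32}.
\]
Suppose that one of the claims fails. Then $\eta<3$ by Lemma~\ref{lem:gauss}(i). Moreover, one of the two starts in Lemma~\ref{lem:gauss}(ii) gives $\TV(\nu_K,\pi)\le0.36$. For (a), take the point start and use Pinsker's inequality. For (b), take the Gaussian start, which has $\KL(\rho_0\|\mu)=d/2$, and note that $e^{-\alpha K}\le\kappa^{-1/2}$.

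\paragraph{Step 1: There are long stretches with little damping.}
If $\E\sum_{k<K}N_k\le\kappa/(20\bar\beta^2\eta^2)$, then Lemma~\ref{lem:gauss}(ii) applies with probability at least $0.9$. The half-space $\{\langle x,e_1\rangle\ge\sqrt{d\kappa}/2\}$ would then have mass at least $0.45$ under $\nu_K$, and at most $e^{-d/8}<0.01$ under $\pi$. This is impossible. Therefore
\begin{equation}\label{eq:memory}
\E\sum_{k<K}N_k\ge c\kappa/\eta^2,\qquad\text{and in particular}\qquad\eta^2\ge c\kappa/K^2 .
\end{equation}
Let $p(n)=\max_{0\le k_0\le K}\PP(r_{k_0+1}\cdots r_{k_0+n}\ge1/2)$. A product of $n$ consecutive factors contains $L$ disjoint blocks of length $\lfloor n/L\rfloor$. Hence
\[
\E[r_{j+1}\cdots r_{j+n}]\le2^{-L}+L\,p(\lfloor n/L\rfloor)\qquad\text{for }j+n\le K .
\]
Summing gives $\E N_k\le CL^3\max_{n\le K}(n+1)p(n)$ for $k<K$. By \eqref{eq:memory}, there are $n,k_0\le K$ such that the event $E=\{r_{k_0+1}\cdots r_{k_0+n}\ge1/2\}$ satisfies $n\PP(E)\ge c\kappa/(L^3\eta^2K)$. If $(r_k)$ is stationary, we take $k_0=K$. Put $\omega_0=\theta^{14}$ and $\tau=\omega_0\eta$. Using \eqref{eq:memory} again,
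\begin{equation}\label{eq:gain}
\theta^8\tau^4n\,\PP(E)\ge\frac{c\,\theta^{64}\kappa^2}{L^3K^3}\ge\frac{c\,\kappa^\delta}{L^3}.
\end{equation}

\paragraph{Step 2: A rough random potential.}
Let $\ell=\theta^3\tau$ and $a=c\ell$. Take a Poisson process on $\R^d$ with intensity $\ell^{-d}$, and give its points $y$ independent marks $\varepsilon_y$ that are uniform on $[-1,1]^d$. Call $y$ isolated if no other point is within distance $2\ell$. Let $\omega_1,\dots,\omega_d$ be independent and uniform on $[1,2]$. All of these are independent of the regimes and the noise. Define
\[
W(x)=a\sum_{y\text{ isolated}}\chi\left(\|x-y\|/\ell\right)\langle\varepsilon_y,x-y\rangle,\qquad F(x)=\tfrac12\sum_{i=1}^d\omega_i^2\langle x,e_i\rangle^2+W(x).
\]
The bumps are disjoint. For a small $c$ we have $|W|\le1/2$, $\|\nabla W\|\le Ca$ and $\|\nabla^2W\|\le1/2$. So $f(x)=F(\omega_0x)$ satisfies Assumption~\ref{ass:f} for large $\kappa$. From now on we work with the chain for $F$, whose steps $h_k$ lie in $[\tau,\bar\beta\tau]$. For (a) we start from $x_0=0$, which is admissible. For (b) we draw $x_0\sim\cN(0,\mathrm{diag}(\omega_i^{-2}))$ independently of $W$, so that $\KL(\rho_0\|\mu)\le2\sup|W|\le1$.

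Condition on the regimes. Define the \emph{ideal chain} by replacing $\nabla W(x_k)$ with i.i.d.\ copies $\zeta_k$ of $\nabla W(0)$. The vector $\nabla W(x)$ depends only on the marked points within distance $3\ell$ of $x$, and its law does not depend on $x$. Reveal the Poisson process only in such balls around the successive iterates. If $x_k$ is farther than $6\ell$ from all earlier iterates, its ball is unexplored. Given the past, $\nabla W(x_k)$ then has the law of $\zeta_k$. So the true and ideal chains can be coupled to agree up to time $2K$ on the event
\[
G=\{\text{the ideal iterates }x_0,\dots,x_{2K}\text{ are at mutual distances greater than }6\ell\}.
\]

Steps 3 and 4 concern the ideal chain. With a probability $p_0>0$ that depends only on $d$, an isolated point lies within $\ell/2$ of the origin. In that case $\nabla W(0)$ is uniform on $[-a,a]^d$. Call step $k$ \emph{good} if $\zeta_k$ arises in this way. With probability $1-o(1)$, any $L$ consecutive steps up to time $2K$ contain a good one. Condition on a set of good steps with this property, and on $\zeta_k$ at all other steps.

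The $d$ coordinates are now independent. Consider one of them, with frequency $\omega$, and keep the notation $x_k$ for it. By \eqref{eq:flightform}, its positions are those of the recursion
\[
(x_{k+1},v_{k+1})=P_k\,(x_k,\;r_kv_k+\iota_k),\qquad\iota_k=\sqrt{1-r_k^2}\,\xi_k-b_k\zeta_k ,
\]
where $P_k$ is the leapfrog step for $\omega^2x^2/2$. The impulses $\iota_k$ are independent and log-concave, and they are independent of $\omega$. Their variances $s_k^2$ satisfy
\begin{equation}\label{eq:var}
1-r_k\le s_k^2\le2,\qquad s_0^2\ge1,\qquad s_k^2\ge c\,\theta^6\tau^4\ \text{ at good steps}.
\end{equation}
We will use the fact that a log-concave random variable with variance $V>0$ has density at most $V^{-1/2}$.

\paragraph{Step 3: The ideal chain does not return.}
Fix $j<k\le2K$. We claim that in each coordinate
\begin{equation}\label{eq:smallball}
\PP(|x_k-x_j|\le6\ell)\le C\theta .
\end{equation}
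This implies $\PP(G^c)\le CK^2(C\theta)^d=o(1)$, because $\theta^d\le\kappa^{-2}$.

Let $i_0<k$ be the largest index with $\sum_{i_0\le i<k}s_i^2\ge1$. By \eqref{eq:var}, this index exists, the sum is at most $3$, and $k-i_0\le CL\theta^{-6}\tau^{-4}$. Hence $\sum_{i_0\le i<k}h_i^5\le CL\theta^8$.

\emph{Without damping, the steps are close to rotations.} Let $Z=\sum_I\log(1+|B_I|^2)$, where $I$ runs over the dyadic intervals contained in $[i_0,k)$. Lemma~\ref{lem:sum} gives $\E Z\le CL^2\theta^8$. So $Z\le\theta^6$ except with probability $\theta$. Assume this bound. If a dyadic interval $I$ has halves $I_1$ and $I_2$, then
\[
A_I=A_{I_2}A_{I_1}+B_{I_2}\overline{B_{I_1}}=A_{I_2}A_{I_1}\left(1+O(|B_{I_1}|^2+|B_{I_2}|^2)\right).
\]
Iterating down the dyadic tree gives $A_I=(1+O(\theta^6))\exp(-\ii\sum_{l\in I}\vartheta(\omega h_l))$, while $B_I=O(\theta^3)$. Every interval is a union of $O(L)$ dyadic ones. For intervals of duration at most $1$ we use the one-step estimate after \eqref{eq:AB} instead. We conclude that for $i_0\le i<l\le k$, in the coordinate $w$,
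\begin{equation}\label{eq:rot}
\left\|P_{l-1}\cdots P_i-e^{-\ii\Theta_{l,i}}\right\|\le CL\theta^3\min(1,t_l-t_i),\qquad\Theta_{l,i}=\sum_{i\le l'<l}\vartheta(\omega h_{l'}).
\end{equation}

\emph{The undamped response is rarely small.} Let $\alpha_i$ be the coefficient of $\iota_i$ in $x_k-x_j$. Let $\alpha_i^0$ be the same coefficient when every $r_l$ is replaced by $1$. For $i_0\le i<k$, \eqref{eq:rot} gives
\[
\omega\alpha_i^0=\begin{cases}\sin\Theta_{k,i}+O\left(L\theta^3\min(1,t_k-t_i)\right),&i\ge j,\\[2pt]
2\sin\left(\tfrac12\Theta_{k,j}\right)\cos\left(\Theta_{j,i}+\tfrac12\Theta_{k,j}\right)+O\left(L\theta^3\min(1,t_k-t_j)\right),&i<j.\end{cases}
\]
For each angle $\Theta$ appearing here, both $\Theta$ and $d\Theta/d\omega$ are comparable on $[1,2]$ to the corresponding elapsed time $t$. Therefore $\PP(|\sin\Theta|\le\theta\min(1,t))\le C\theta$ and $\PP(|\cos\Theta|\le\theta)\le C\theta$. So for each $i$ we have $|\alpha_i^0|\ge\theta^2\tau/4$, except with probability $C\theta$. Apply Markov's inequality to the sum of $s_i^2$ over the exceptional indices. With probability $1-C\theta$,
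\begin{equation}\label{eq:V0}
\sum_{i_0\le i<k}s_i^2(\alpha_i^0)^2\ge c\,\theta^4\tau^2 .
\end{equation}

\emph{Restoring the damping.} Let $V=\sum_{i_0\le i<k}s_i^2\alpha_i^2$. An undamped trajectory is a damped one that receives the extra impulse $(1-r_l)v_l$ at each step $l$. By \eqref{eq:rot}, the undamped response to a unit impulse has $|v_l|\le2$. Using \eqref{eq:var}, the bound $\sum_{i_0<l<k}s_l^2<1$ and the Cauchy--Schwarz inequality, we get
\[
|\alpha_i^0-\alpha_i|\le2\sum_{i<l<k}(1-r_l)|\alpha_l|\le2\sum_{i_0<l<k}s_l^2|\alpha_l|\le2\sqrt V .
\]
So the left side of \eqref{eq:V0} is at most $26V$. Thus $V\ge c\,\theta^4\tau^2$ with probability $1-C\theta$. Given $\omega$ and $x_0$, the variable $x_k-x_j$ is log-concave with variance at least $V$. Since $\ell=\theta^3\tau$, this proves \eqref{eq:smallball}.

\paragraph{Step 4: The ideal chain heats up on $E$.}
Assume that the regimes lie in $E$. Let $n_1=\lfloor1/(24\bar\beta\tau)\rfloor$, $k_2=k_0+n$ and $k_1=k_2-n_1$. We have $n_1/L\to\infty$, and $n/n_1\to\infty$ by \eqref{eq:gain}. Let $\Gamma_{l,i}$ be the coefficient of $\iota_i$ in $x_l$.

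Suppose that $k_0\le i<l\le k_2$ and $l-i\le3n_1$, so that $t_l-t_i\le1/8$. Follow the response to a unit impulse at step $i$ in \eqref{eq:flightform}. By induction, up to step $l$ the position stays in $[0,1/8]$ and the flight velocity stays in $[1/4,1]$. Indeed, the damping multiplies the impulse by at least $1/2$, and the kicks subtract at most $1/16$. Hence $\Gamma_{l,i}\ge(t_l-t_i)/4$.

Let $z_i\in\R^2$ be the coefficient of $\iota_i$ in $(x_{k_1},x_{k_2})$. The matrices $P_l$ have determinant $1$. So for $k_0\le i<l<k_1$ with $n_1\le l-i\le3n_1$,
\[
|\det(z_i,z_l)|=\Gamma_{l,i}\;r_{l+1}\cdots r_{k_1}\;\Gamma_{k_2,k_1}\ge c .
\]
The interval $[k_0,k_1)$ contains at least $cn/n_1$ disjoint blocks of length $3n_1$. The first and last thirds of each block contain at least $cn_1/L$ good steps each. By the Cauchy--Binet formula and \eqref{eq:var}, the sum of $s_i^2z_iz_i^\top$ over one block has determinant at least $c(\theta^6\tau^4n_1/L)^2$. The function $\sqrt{\det}$ is superadditive on positive semidefinite $2\times2$ matrices. Therefore, given $\omega$ and $x_0$,
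\[
\max\left(\mathrm{Var}\,x_{k_1},\mathrm{Var}\,x_{k_2}\right)\ge\sqrt{\det\mathrm{Cov}(x_{k_1},x_{k_2})}\ge c\,\theta^6\tau^4n/L .
\]
Put $R^2=\theta^8\tau^4n/L$. By log-concavity, $\max(|x_{k_1}|,|x_{k_2}|)>R$ with probability $1-C\theta$.

\paragraph{Step 5: Conclusion.}
Let $U=\{x:|\langle x,e_1\rangle|>R\}$. By Steps 2--4, for all regimes in $E$, the true chain lies in $U$ at time $k_1$ or $k_2$ with probability $1-o(1)$. Average over the regimes. There are then a realization of $F$ and a time $k\in\{k_1,k_2\}$ with $\nu_k(U)\ge\PP(E)/3$. On the other hand, $|W|\le1/2$ gives $\pi(U)\le2e\cdot e^{-R^2/2}$. By data processing and \eqref{eq:gain},
\[
\KL(\nu_k\|\pi)\ge\nu_k(U)\log\frac1{\pi(U)}-\log2\ge\frac{\PP(E)R^2}{6}-C\ge\frac{c\,\kappa^\delta}{L^4}-C .
\]
For large $\kappa$ this exceeds $\kappa^{\delta/2}+1/8$, which contradicts the bound assumed in (b). In case (a) we have $k\ge k_0=K$, so it contradicts $K(1/2)\le K$. If $r_k$ is a deterministic constant, then $\PP(E)=1$. In that case $\TV(\nu_k,\pi)\ge1/3-o(1)>1/4$, which proves the total variation statement as well.
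\end{proof}

\end{document}
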